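\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Boltzmann games with cut--off: exact Fokker--Planck horizon and loss of the semigroup property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quasi--invariant limit of the Boltzmann game of Albi, Pareschi and Zanella, in which groups of opinion leaders are driven by the sum of their best replies. The interaction functions are constant, the local diffusion is $1-v^2$, and the noise has a bounded, compactly supported density. A collision is discarded when it would take either opinion out of $[-1,1]$. For data that do not charge $\pm1$, the limit solves the Fokker--Planck system exactly up to a time computed from a linear ODE. On every longer interval it violates that system in the interior of the opinion space. Moreover, no uniquely solvable equation can take its place. For every game with at least two groups, interior targets, and strategies that are neither purely radical nor purely populist, we construct smooth data for which the limit lacks the semigroup property. The cause is a bistable kinetic boundary layer.
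\end{abstract}

\section{Introduction}

Kinetic models of opinion formation are usually analysed through their quasi--invariant limit, in which collisions become weak and frequent and the Boltzmann equation turns into a Fokker--Planck equation \cite{T}. Explicit descriptions of controlled populations \cite{AHP,APZ14} and of competing leaders \cite{APZ} are obtained in this way. Since opinions are bounded, the collision kernel carries a cut--off, which discards a collision if one of its outcomes is not admissible.

The convergence theorem of Toscani \cite[Theorem 4.2]{T} concerns parameters for which the cut--off never acts. Later works give conditions with the same purpose; see \cite[Proposition 3.1]{APZ14} for one group of leaders and \cite[Proposition 2.4]{APR} for a recent model. For the Boltzmann game, convergence to a Fokker--Planck system is stated in \cite[Theorem 4.1]{APZ} for all initial probability measures and with no restriction on time. In the game, however, each group is also moved by its opponents' controls, and these can push it against the boundary.

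The present work determines how far that statement holds. We use the constant interaction functions and the diffusion $1-v^2$ for which stationary states are computed in \cite{APZ}, and bounded noise with a bounded density. For data that do not charge $\pm1$, Theorem \ref{th:horizon} gives an explicit time $T_*\in[0,\infty]$ up to which the Fokker--Planck limit is valid. Past $T_*$ the equation fails even for test functions supported in $(-1,1)$, so no boundary condition can repair it.

One would then look for a corrected equation. Our main result, Theorem \ref{th:memory}, shows that there is none with unique solutions. Take any game with at least two groups, interior targets and strictly mixed radical and populist attitudes. For suitable smooth data, let the limit evolve up to a time $t_1$, restart the Boltzmann game from the state reached, and pass to the limit again. The two continuations differ, already in the followers' mean opinion. Indeed, the leaders pressed against the boundary form a layer whose internal structure disappears in the limit but still decides which collisions take place. We prove that this layer has two persistent regimes under the same macroscopic conditions.

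There are related phenomena elsewhere. A trace of gas confined to a Knudsen layer can change a continuum flow \cite{ATT}, and the Boltzmann--Grad limit of the periodic Lorentz gas is Markovian only in an extended phase space \cite{MS}. The closest analogy is with large loss networks, where a fast boundary process fixes the acceptance rates of the fluid limit \cite{HK}, and where non--uniqueness \cite{H} and bistability \cite{GHK} occur. Our description of limits by an acceptance function follows the idea of \cite{HK}. We know of no earlier result of this kind for the quasi--invariant limit.

The paper is organized as follows. Section \ref{sec:model} recalls the game. Section \ref{sec:FP} describes its limits and identifies $T_*$. Section \ref{sec:memory} contains the example with memory.

\section{The Boltzmann game with cut--off}\label{sec:model}

\subsection{Binary interactions}

Let $I=[-1,1]$ and $D(v)=1-v^2$. There are $M$ groups of leaders, with opinion distributions $g^k$ of unit mass and means $m_L^k$, and a population of followers with mean $m_F$. Group $k$ has a target $\bar v^k\in I$, radical and populist weights $\psi^k,\mu^k\ge0$ with $\psi^k+\mu^k=1$, a penalization $\nu^k>0$, and a frequency $c^k>0$ of interaction with the followers. All interaction functions equal $1$ and all local diffusions equal $D$.

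In the quasi--invariant scaling of \cite{APZ}, with a small parameter $\e>0$, the best replies solve
\[
\nu^ku^k+4\e\sum_\ell u^\ell=2(\psi^k\bar v^k+\mu^km_F-m_L^k).
\]
Put $\kappa^k=4/\nu^k$. Dividing by $\nu^k$ and summing, we find the total control
\begin{equation}\label{eq:U}
U_\e:=2\sum_\ell u^\ell=\frac{U}{1+\e\sum_k\kappa^k},\qquad
U=\sum_k\kappa^k(\psi^k\bar v^k+\mu^km_F-m_L^k).
\end{equation}
When two leaders of group $k$ meet, the proposed outcomes are
\begin{equation}\label{eq:rule}
\begin{split}
v'&=v+\e(v_*-v+U_\e)+\sqrt\e\,\eta D(v),\\
v_*'&=v_*+\e(v-v_*+U_\e)+\sqrt\e\,\eta_*D(v_*).
\end{split}
\end{equation}
The variables $\eta,\eta_*$ are independent and identically distributed, with variance $\sigma_k^2>0$. Throughout the paper, all noises are centred and have bounded, compactly supported densities. We write $\langle\cdot\rangle$ for the average over the noise.

We say that a leader \emph{objects} if its own outcome is not in $I$. A collision is \emph{accepted} if neither leader objects, so the cut--off is
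\[
B=\chi(|v'|\le1)\,\chi(|v_*'|\le1).
\]
From \eqref{eq:rule},
\begin{equation}\label{eq:dist}
1\mp v'=(1\mp v)\big(1-\e\mp\sqrt\e\,\eta(1\pm v)\big)+\e\big(1\mp(v_*+U_\e)\big).
\end{equation}
Hence a leader can object only if it lies within $O(\e)$ of an endpoint $\pm1$ and $\pm(v_*+U_\e)>1$. In particular
\begin{equation}\label{eq:noise}
D(v)\langle\eta B\rangle=O(\e),\qquad D(v)^2\langle(\eta^2-\sigma_k^2)B\rangle=O(\e^2).
\end{equation}

\begin{rmk}
This is the cut--off of \cite[(5)]{T}, of \cite[(3.21)]{APZ14} and of the followers' kernels in \cite{APZ}. The leaders' kernel in \cite{APZ} is printed without primes, and the weak form there omits the cut--off. No condition on the noise allows it to be dropped, since $v=v_*=1$ gives $v'=1+\e U_\e$. Also, the limit control in \cite{APZ} is printed with $2/\nu^k$ in place of $4/\nu^k$, which only rescales the penalizations.
\end{rmk}

\subsection{The Boltzmann--type system}

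The followers' collisions have the form \eqref{eq:rule} without control, so they are always accepted. The followers therefore enter only through their mean, and the game is the closed system
\begin{equation}\label{eq:B}
\begin{split}
\frac{d}{dt}\int\phi\,dg^k_\e&=\frac1\e\iint\big\langle B\,(\phi(v')-\phi(v))\big\rangle\,g^k_\e(dv)\,g^k_\e(dv_*),\\
\dot m_F&=\sum_kc^k(m_L^k-m_F),
\end{split}
\end{equation}
for bounded measurable $\phi$. We call $G=(m_F,g^1,\dots,g^M)$ the state. By symmetry and \eqref{eq:noise},
\begin{equation}\label{eq:lip}
|\dot m_L^k|\le|U_\e|+O(\sqrt\e).
\end{equation}

Our results apply to all solutions of \eqref{eq:B}. To see that solutions exist for the data we use, prescribe a continuous function $U_\e(\cdot)$ on $[0,T]$. The equation for $g^k_\e$ is then a quadratic ODE in the total variation norm, and its unique solution is given by the Wild expansion over finite collision trees. By dominated convergence, the means depend continuously on $U_\e(\cdot)$ wherever ties $v'=\pm1$ have probability zero for a.e.\ $t$. A tie of positive probability requires atoms at $\pm1$ and at $\pm1-U_\e(t)$. This is excluded for a.e.\ $t$ in two cases.
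\begin{itemize}
\item[(E1)] The data do not charge $\pm1$. Then the solution never does.
\item[(E2)] $U_\e$ is strictly monotone. Indeed $g^k_\e(T)\ge e^{-T/\e}g^k_\e(t)$, so the atoms of all the $g^k_\e(t)$ lie in one countable set.
\end{itemize}
In case (E1), estimate \eqref{eq:lip} and Schauder's theorem give a control satisfying \eqref{eq:U}, hence a solution on $[0,T]$. Case (E2) is used in Section \ref{sec:data}.

\section{The horizon of the Fokker--Planck game}\label{sec:FP}

The Fokker--Planck game consists of the equation for $m_F$ and of
\begin{equation}\label{eq:FP}
\partial_tg^k+\partial_v\big((m_L^k+U-v)g^k\big)=\frac{\sigma_k^2}{2}\partial_v^2(D^2g^k),\qquad k=1,\dots,M.
\end{equation}
A \emph{weak solution} is a weakly continuous family of probability measures on $I$ that satisfies the weak form of \eqref{eq:FP} for all test functions in $C^2(I)$.

\subsection{Quasi--invariant limits}

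By Taylor's formula and \eqref{eq:noise}, for $\phi\in C^2(I)$ the collision term in \eqref{eq:B} equals
\begin{equation}\label{eq:taylor}
\iint\langle B\rangle\Big[(v_*-v+U_\e)\phi'(v)+\frac{\sigma_k^2}{2}D(v)^2\phi''(v)\Big]g^k_\e(dv)\,g^k_\e(dv_*)
\end{equation}
up to an error that vanishes uniformly as $\e\to0$. Solutions with a fixed datum are thus relatively compact for weak convergence, uniformly in time. We call any limit point as $\e\to0$ a \emph{quasi--invariant limit}.

\begin{proposition}\label{pr:A}
Let $g=g^k$ be a component of a quasi--invariant limit, and write $m=m_L^k$, $\sigma=\sigma_k$. There is a symmetric function $A=A_t(v,v_*)\in[0,1]$ such that, for a.e.\ $t$ and all $\phi\in C^2(I)$,
\begin{equation}\label{eq:A}
\frac d{dt}\int\phi\,dg=\iint A\Big[(v_*-v+U)\phi'(v)+\frac{\sigma^2}2D(v)^2\phi''(v)\Big]g(dv)\,g(dv_*).
\end{equation}
We have $A=1$ unless $v=\pm1$ and $\pm(v_*+U)\ge1$, or the same holds with $v,v_*$ exchanged. Moreover, for a.e.\ $t$,
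\begin{gather}
g(\{\pm1\})\int A(\pm1,v_*)(v_*\mp1+U)\,g(dv_*)=0,\label{eq:bal}\\
\dot m=U\iint A\,dg\,dg,\qquad |U|\iint(1-A)\,dg\,dg\le2\,(|m+U|-1)_+.\label{eq:defect}
\end{gather}
\end{proposition}

\begin{proof}
Along a subsequence, the measures $\langle B\rangle\,g_\e\otimes g_\e\,dt$ converge to a measure dominated by $g\otimes g\,dt$. Let $A$ be its density. Then \eqref{eq:A} follows from \eqref{eq:taylor}, and the description of $\{A<1\}$ from \eqref{eq:dist}. The choice $\phi=v$ gives the formula for $\dot m$.

Next take $\phi=h\varphi((1\mp v)/h)$, with $\varphi$ smooth and compactly supported and $\varphi'(0)=1$. As $h\to0$, both $\phi$ and $D^2\phi''$ vanish uniformly, and $\phi'$ converges boundedly to $\mp\chi(v=\pm1)$. This gives \eqref{eq:bal}.

For the last inequality we may assume, by reflection, that $U>0$. We may also assume $p:=g(\{1\})>0$, since otherwise $A=1$. On a compact subset of $\{U>0,\ v_*<v_{**}\}$ and for small $\e$, the leader at $v_*$ never objects. Thus $\langle B\rangle(v,v_*)\ge\langle B\rangle(v,v_{**})$ there, by \eqref{eq:dist}. Multiplying by $g_\e^{\otimes3}dt$ and passing to the limit, we obtain $A(1,v_*)\ge A(1,1)$ for $g$--a.e.\ $v_*$. Hence
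\[
\iint(1-A)\,dg\,dg\le2p\,(1-A(1,1)).
\]
On the other hand, \eqref{eq:bal} gives
\[
m+U-1=\int(1-A(1,v_*))(v_*-1+U)\,g(dv_*)\ge pU(1-A(1,1)),
\]
because the integrand is nonnegative.
\end{proof}

\subsection{The exact time of validity}

Let $(\hat m_F,\hat m_L^1,\dots,\hat m_L^M)$ be the solution, starting from the initial means, of the linear system
\begin{equation}\label{eq:lin}
\frac{d}{dt}\hat m_F=\sum_kc^k(\hat m_L^k-\hat m_F),\qquad \frac d{dt}\hat m_L^k=\hat U,
\end{equation}
where $\hat U$ is $U$ evaluated at these means. With $\inf\emptyset=\infty$, define
\[
T_*=\inf\Big\{t\ge0:\ \max_k|\hat m_L^k(t)+\hat U(t)|>1\Big\}.
\]

\begin{theorem}\label{th:horizon}
Assume that the measures $g_0^k$ do not charge $\pm1$, and let $0<T<\infty$.
\begin{enumerate}
\item[(i)] If $T\le T_*$, the Fokker--Planck game has a unique weak solution on $[0,T]$, and the solutions of \eqref{eq:B} converge to it as $\e\to0$.
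\item[(ii)] If $T>T_*$, the Fokker--Planck game has no weak solution on $[0,T]$. Moreover, no quasi--invariant limit satisfies the system \eqref{eq:FP} in the sense of distributions in $(-1,1)\times(0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider any quasi--invariant limit. For $t\le T_*$, the quantity $(|m_L^k+U|-1)_+$ is bounded by a constant times the distance between its means and the solution of \eqref{eq:lin}. By \eqref{eq:defect} and Gronwall's lemma this distance is zero. Then \eqref{eq:defect} gives $A=1$ when $U\ne0$. When $U=0$, we can have $A<1$ only at $v=v_*=\pm1$, where the bracket in \eqref{eq:A} vanishes. So the limit is a weak solution.

The means of any weak solution satisfy \eqref{eq:lin}. Hence \eqref{eq:FP} is a linear equation, whose drift and noise coefficient extend to bounded Lipschitz functions on $\mathbb R$. By the superposition principle \cite{F}, a probability solution of such an equation is the flow of marginals of the associated stochastic differential equation. It is therefore unique, and the whole family converges.

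(ii) Suppose that a weak solution, or a quasi--invariant limit, satisfies \eqref{eq:FP} in $(-1,1)\times(0,T)$. The equation is locally uniformly parabolic there, and each $g^k$ has interior mass for small $t$. By interior regularity and Harnack's inequality \cite{BKRS}, each $g^k$ has a positive continuous density in $(-1,1)\times(0,T)$.

If $|m_L^k+U|\le1$ for all $k$ and $t$, the means would solve \eqref{eq:lin}, contradicting $T>T_*$. After a reflection, some group therefore has $m+U\ge1+b$ on an interval $[t',t'']\subset(0,T)$, with $b>0$. In particular $U\ge b$ there.

\emph{Step 1: weak solutions.} If \eqref{eq:FP} holds for all $\phi\in C^2(I)$ on this interval, the choice $\phi=e^{\beta v}$ with $\beta>0$ gives
\[
\int e^{\beta v}dg(t'')\ge e^{\beta b(t''-t')}\int e^{\beta v}dg(t').
\]
This is impossible for large $\beta$, since $1$ belongs to the support of $g(t')$. The first assertion follows. For the second, it suffices to show that $A=1$ on a subinterval.

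\emph{Step 2: collisions with interior leaders.} Since $A(-1,-1)=1$, identity \eqref{eq:bal} gives $g(\{-1\})=0$ for a.e.\ $t\in[t',t'']$. We may assume that this holds at $t'$. Let $p=g(\{1\})$, and let $\varrho$ be the restriction of $p(1-A(v,1))g(dv)$ to $(-1,1)$. Subtracting \eqref{eq:A} from \eqref{eq:FP}, we find for a.e.\ $t$ a constant $\Gamma(t)$ such that
\[
(1-v+U)\varrho-\tfrac{\sigma^2}2\partial_v(D^2\varrho)=\Gamma\quad\text{in }(-1,1).
\]
Testing with cut--off functions that increase to $1$, and then with a bump in $(-1,-1+h)$, gives
\[
2\Gamma=\int(1-v+U)\,d\varrho,\qquad \Gamma\le Ch^{-1}g([-1,-1+h]).
\]
Now use \eqref{eq:A} with $\phi=\varphi((1+v)/h)$, where $\varphi$ is nonincreasing, $\varphi'=-1$ on $[0,1]$ and $\varphi=0$ on $[2,\infty)$. Recall that $A=1$ for $v,v_*<1$. For small $h$ we obtain
\[
\frac b{2h}\int_{t'}^{t''}(1-p)\,g([-1,-1+h])\,dt\le\int\phi\,dg(t')+C\int_{t'}^{t''}g((-1,-1+2h])\,dt.
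\]
The right side vanishes as $h\to0$, so $(1-p)\Gamma=0$ a.e. Either factor being zero implies $\varrho=0$.

\emph{Step 3: the remaining collisions.} Shrink the interval so that $|U_\e-U_0|<h$ on it for small $\e$, where $U_0>0$ is constant and $h=\min(U_0,1)/20$. Put $y=(1-v)/\e$. Let $n_1(t)$ and $n_2(t)$ be the $g_\e$--masses of $\{y<U_0-4h\}$ and $\{U_0-4h\le y\le U_0+2h\}$.

By \eqref{eq:dist}, a leader in the first set objects to all partners with $1-v_*\in[h,2h]$. These partners have mass bounded below, so Step 2 gives $\int n_1\,dt\to0$. A partner with $1-v_*\in[6h,7h]$ moves a leader from the second set into the first. Hence $\e\dot n_1\ge c\,n_2-n_1$ with $c>0$, and $\int n_2\,dt\to0$ as well. No leader outside these two sets can object. Thus $A=1$, which contradicts Step 1.
\end{proof}

\begin{rmk}
If $M=1$ and $\nu^1\ge4$, then $\hat m_L^1+\hat U$ is a convex combination of $\hat m_L^1$, $\hat m_F$ and $\bar v^1$, which all stay in $I$. Thus $T_*=\infty$ for all data. Under the hypotheses of Theorem \ref{th:memory}, on the contrary, $T_*=0$ for an open set of initial means, however large the penalizations are; this follows from the first inequality in \eqref{eq:signs}. The strategies and initial means of \cite[Test II(a)]{APZ} give $U(0)=8.1$, hence also $T_*=0$.
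\end{rmk}

\section{Boltzmann games with memory}\label{sec:memory}

Equation \eqref{eq:A} would be closed if $A$ were determined by the state. We now show that the state does not even determine the future of the limit.

\begin{theorem}\label{th:memory}
Let $M\ge2$, and let $0<\psi^k<1$ and $|\bar v^k|<1$ for all $k$. The constants $\nu^k,c^k,\sigma_k>0$ are arbitrary. There are smooth initial densities, compactly supported in $(-1,1)$, and times $0<t_1<t_2$ with the following property. Let $G$ be any quasi--invariant limit on $[0,t_2]$ with these data. Let $\tilde G$ be any quasi--invariant limit on $[t_1,t_2]$ with datum $G(t_1)$. Such limits exist, and
\[
m_F(t)\ne\tilde m_F(t)\qquad\text{for all }t\in(t_1,t_2].
\]
Consequently, no evolution problem with at most one solution for each initial time and state is satisfied by all quasi--invariant limits.
\end{theorem}

We first describe the mechanism. Almost all leaders of one group are pressed against $v=1$. Collisions with two small interior clusters make each of them travel slowly around a cycle of positions in the boundary layer. Two of them can collide with each other essentially only in a short part of the cycle, and such a collision sends both back to just before that part. If the leaders are spread around the cycle, such collisions are rare and the leaders stay spread. If they are concentrated near the short part, they keep each other there. Our smooth datum leads to the first regime, and the restart to the second.

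\subsection{Construction of the data}\label{sec:data}

After relabelling and reflecting, assume $\kappa^1=\min_k\kappa^k$ and $\sum_k\kappa^k\psi^k\bar v^k\ge0$. Let $\mathcal U(w,z)$ be the value of $U$ when $m_F=w$, $m_L^1=1$ and $m_L^k=z$ for $k\ge2$. Then
\begin{equation}\label{eq:signs}
\mathcal U(1,-1)\ge\sum_k\kappa^k\mu^k>0,\qquad\mathcal U(1,1)=\sum_k\kappa^k\psi^k(\bar v^k-1)<0.
\end{equation}
So we can fix $w<1$ close to $1$ and $z\in(-1,1)$ such that $\mathcal U(w,z)=0$ and
\[
\gamma:=-\Big(\sum_k\kappa^k\mu^k\Big)\Big(c^1(1-w)+\sum_{k\ge2}c^k(z-w)\Big)>0.
\]

Let $L$ be a large absolute constant, and put
\[
\Lambda=L^{-2},\qquad\lambda=L^{1/3}\Lambda^2,\qquad r=\lambda/\Lambda=L^{-5/3},\qquad\delta=1/L.
\]
A small length $\zeta>0$ is chosen after $L$. The symbol $o(1)$ denotes a quantity that vanishes when first $\e\to0$ and then $\zeta\to0$, with $L$ fixed, uniformly in time and in the solutions considered. Constants in $O(\cdot)$ may depend on $L$ and on the game only when the argument involves $\zeta$ or $\e$.

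We use the coordinate $x=(1-v)/\zeta$. The density $g_0^1$ has the following components:
\[
\begin{array}{c|c|c}
\text{type}&\text{mass}&\text{nominal position }x\\\hline
0&p_0=1-\Lambda-\lambda&0\\
1&\Lambda&L-40\\
2&\lambda/2\ \text{ for each }\xi\in\{0,\frac12\}&3L-40+\xi
\end{array}
\]
Each component is smooth and has compact support in $\{x>0\}$, within $\zeta^2$ of its nominal position. The other groups have smooth, compactly supported densities with mean $z$. The followers have such a density with mean $w+O(\zeta)$, chosen so that $U(0)=(2L+10)\zeta$. Set
\[
t_0=\zeta/\gamma,\qquad t_1=48t_0,\qquad t_1<t_2\le49t_0.
\]

The \emph{first run} is a solution of \eqref{eq:B} with these data, which exists by (E1). The \emph{second run} is a solution started at $t_1$ from $G(t_1)$. In both runs the means stay within $O(\zeta)$ of $(w,1,z,\dots,z)$. Hence $U_\e=O(\zeta)$, and \eqref{eq:lip} gives $\dot U_\e=-\gamma+o(1)$. Therefore
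\begin{equation}\label{eq:J}
J:=U_\e/\zeta=2L-40+j,\qquad j(t)=50-t/t_0+o(1),
\end{equation}
and $j$ is decreasing. Thus $0.9\le j\le50.1$ always, and $j\le2.1$ in the second run.

The same computation shows that the fixed point map of Section \ref{sec:model} preserves the compact convex set of controls on $[t_1,t_2]$ with the correct initial value and $-2\gamma\le\dot U_\e\le-\gamma/2$. So the second run exists, by (E2) and Schauder's theorem.

\subsection{The boundary layer}

Given a run, consider a tagged leader which, at rate $1/\e$, draws a partner from $g_\e^1(t)$ and applies \eqref{eq:rule} with the cut--off. Its law is $g^1_\e(t)$, by uniqueness for linear equations with bounded rates. Each leader keeps its initial type, and partners are drawn together with their types. For the second run, we split $g^1(t_1)$ into types by taking subsequential limits of the components of the first run.

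We use the fast time $s=t/\e$ and the layer coordinate $y=x/\e$. In fast time, partners of types $0,1,2$ arrive as independent Poisson processes of rates $p_0,\Lambda,\lambda$. We call these arrivals $0$--, $1$-- and $2$--collisions, whether or not they are accepted. The values $\xi$ of successive $2$--collisions are independent fair coins. By \eqref{eq:dist}, the proposed outcome is
\begin{equation}\label{eq:y}
y'=y\big(1-\e-\sqrt\e\,\eta(1+v)\big)+x_*-J.
\end{equation}
Since $U_\e>0$, a leader objects exactly when $y'<0$.

A leader is a \emph{stray} if its $x$ differs from its nominal position by more than $\delta/2$. From now on $y$ denotes the position of a tagged leader of type $0$. Its collision is \emph{regular} if $y\le\e^{-1/4}$ and the partner is not a stray. On a fast interval of bounded length the variation of $j$ vanishes with $\e$, and we freeze $j$ at any of its values there. In a regular collision, $y'-y$ is then within $\delta$ of
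\begin{equation}\label{eq:jumps}
-J\ \ (\text{type }0),\qquad-(L+j)\ \ (\text{type }1),\qquad L-j+\xi\ \ (\text{type }2).
\end{equation}
In such a collision, partners of types $1$ and $2$ never object, while a partner of type $0$ with $y_*<2L-42$ always does. Put $H=L+j+\delta$.

\begin{proposition}\label{pr:tight}
In both runs, for small $\e$, the strays have mass at most $Ce^{-c/\zeta}$, with $C,c>0$ independent of $\zeta$ and $\e$. For $t\ge2t_0$ in the first run, and at all times in the second,
\begin{equation}\label{eq:levels}
\PP(y\ge H)\le r+o(1),\qquad\PP(y\ge2L+1)\le r^2+o(1).
\end{equation}
At these times $\PP(y>\e^{-1/4})=o(1)$, so irregular collisions have rate $o(1)$. In the second run, $\PP(y(t_1)\ne0)=o(1)$.
\end{proposition}

\begin{proof}
By \eqref{eq:lip}, the mean position $(1-m_L^1)/\zeta$ of a partner stays below $4L$. Consider the coordinate $x$ of a leader of any type, in the time $t$. While $x\le4L$, its drift and the rate of its predictable quadratic variation are bounded independently of $\zeta$, by \eqref{eq:y} and \eqref{eq:noise}. Its jumps vanish uniformly as $\e\to0$. A run lasts $O(\zeta)$, so Bernstein's inequality for martingales bounds the probability of moving by $\delta/8$ by $2e^{-c/\zeta}$. Applying this in each run proves the first assertion.

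Let $y\ge3L$. The tagged leader cannot object, so the noise in \eqref{eq:y} is centred. Since $x_*\le2/\zeta$, strays contribute $o(1)$ to the drift of $y$. This drift is therefore at most $L\lambda-L\Lambda+o(1)\le-L\Lambda/2$. In the first run $y(0)\le\zeta^2/\e$. By Markov's inequality, $y$ reaches $[0,3L]$ before the time $t_0$ with probability $1-O(\zeta)$.

Let $\beta=\min(1/L,c/4)$, and let $\mathcal L$ be the generator in fast time. For $3L\le y\le\e^{-1/4}$,
\[
e^{-\beta y}\mathcal Le^{\beta y}\le\lambda(e^{\beta L}-1)-\Lambda(1-e^{-\beta L})+Ce^{(3\beta-c)/\zeta}.
\]
So $\mathcal Le^{\beta y}\le-c'e^{\beta y}+C'$ for all $y\le\e^{-1/4}$, with positive constants independent of $\zeta$ and $\e$. By Dynkin's formula, the probability of exceeding $\e^{-1/4}$ after reaching $[0,3L]$ is $O(\e^{-1}\exp(-\beta\e^{-1/4}))$. The same formula gives, for $t\ge t_0$ and uniformly in $R$,
\begin{equation}\label{eq:tight}
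\PP(y>R)\le C''e^{-\beta R}+o(1).
\end{equation}
In the limit $\e\to0$, all of type $0$ except a mass $o(1)$ is thus at $v=1$. Hence the second run starts from $y=0$ with probability $1-o(1)$, and \eqref{eq:tight} holds for it at all times.

Finally, define the level of $y$ as the least integer $n\ge0$ with $y<H+n(L-j+\frac12+\delta)$. A regular $2$--collision raises the level by at most one. A regular $1$--collision lowers a positive level by at least one. A regular $0$--collision does not raise it. As long as collisions are regular, the level is therefore dominated by an $M/M/1$ queue with rates $\lambda$ and $\Lambda$, whose stationary law gives mass $r^n$ to $[n,\infty)$.

Apply this on the preceding fast interval of length $S$, using \eqref{eq:tight} at its start. Letting $S\to\infty$ and then $R\to\infty$ gives \eqref{eq:levels}. If in the second run this interval would begin before $t_1$, start it at $t_1$ with an empty queue, which is dominated by the stationary one.
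\end{proof}

Call a fast interval \emph{clean} if all its collisions are regular, $y<H$ at its start, and each $2$--collision is followed by a $1$--collision before the next $2$--collision and before the end. At the times covered by \eqref{eq:levels}, an interval of length at most $2L/\lambda$ fails to be clean with probability
\begin{equation}\label{eq:clean}
O(Lr)+o(1)=O(L^{-2/3})+o(1).
\end{equation}

In a clean interval $y$ does not move before the first $2$--collision, except that it may drop from $[H-2\delta,H)$ into $[0,2\delta]$. A \emph{step} is the passage from the position $Y$ just before a $2$--collision to the position $Y'$ just before the next one, or at the end of the interval. Both lie in $[0,H)$.

By \eqref{eq:jumps}, at most one downward jump is accepted during a step. With $d=2j-\xi\ge1.3$, there are three possibilities.
\begin{itemize}
\item A \emph{fall}: a $1$--collision is accepted. Then $|Y'-(Y-d)|\le2\delta$. This requires $Y-d\ge-2\delta$.
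\item A \emph{wrap}: no downward jump is accepted. Then $|Y'-(Y-d+L+j)|\le\delta$. This requires $Y-d\le2\delta$.
\item A \emph{kick}: a $0$--collision is accepted, necessarily before the first $1$--collision of the step. Then $0\le Y'\le Y-L+40.5-2j+2\delta$. This requires $Y\ge L-42$ and $j<41$, and it gives $Y'\in[0,40]$.
\end{itemize}

\subsection{The dispersed regime}

\begin{proposition}\label{pr:first}
In the first run, $\theta:=\PP(y\ge2L-42)\le\Lambda$ for $4t_0\le t\le t_2$.
\end{proposition}

\begin{proof}
Fix $t\ge3t_0$ and consider the preceding fast interval of length $L/(400\lambda)$. Suppose that $j\ge41$ throughout it, or that $\theta\le\Lambda$ throughout it. We claim that at time $t$
\begin{equation}\label{eq:W}
W:=\PP(y\ge L-42)\le L^{-2/5}.
\end{equation}
The number $N$ of $2$--collisions in the interval is Poisson with mean $L/400$. Up to the error \eqref{eq:clean}, we may assume that the interval is clean and that $N\le L/200$.

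If $j\ge41$, there are no kicks. If $\theta\le\Lambda$, mark a $2$--collision when a type $0$ partner with $y_*\ge2L-42$ arrives after it, within the interval, before any further partner of type $1$ or $2$. Given the past, a mark has probability at most $1/2$, and a kick requires a mark. Let $K=\lceil\log^2L\rceil$. Except with probability at most $L(1-2^{-250})^{\lfloor K/250\rfloor}\le1/L$, any $K$ consecutive steps then contain $250$ consecutive steps without a kick.

Let $E=[0,110]\cup[L-42,H)$. Falls have size between $1$ and $101$, and every step that starts outside $E$ is a fall. Without kicks, a leader in $E$ makes at most $110$ falls, one wrap and $94$ further falls before leaving $E$. So a visit to $E$ lasts at most $K$ steps. The leader leaves at a height of at least $L-143$, and it needs more than $L/200$ steps to return. Hence there is at most one visit in our interval.

Let $n_0$ be the step at which the leader would first be in $E$ if every fall had size exactly $d$, with $n_0=0$ if it starts in $E$. This number depends only on the starting position and on the coins, which we extend to an infinite sequence. It is therefore independent of $N$. The accumulated error in the falls is at most $2\delta L/200<1$, so the visit begins within one step of $n_0$. Thus ending in $E$ forces $|N-n_0|\le K+2$. Since $\max_n\PP(N=n)=O(L^{-1/2})$, we get
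\[
W\le O(KL^{-1/2})+O(L^{-2/3})+o(1),
\]
which proves \eqref{eq:W}.

A regular collision enters $\{y\ge2L-42\}$ only if it is a $2$--collision from $y\ge L-42$. A regular $1$--collision from $[2L-42,2L+1)$ leaves that set. Whenever \eqref{eq:W} holds, \eqref{eq:levels} therefore gives
\[
\frac{d\theta}{ds}\le\lambda W-\Lambda(\theta-r^2)+o(1)\le-\Lambda\Big(\theta-\frac\Lambda4\Big),
\]
because $rL^{-2/5}+r^2=\Lambda(L^{-1/15}+L^{-4/3})$. On $[3t_0,5t_0]$ this applies since $j\ge41$. As $t_0/\e\to\infty$, it gives $\theta\le\Lambda/2$ on $[4t_0,5t_0]$. Afterwards the inequality applies until the continuous function $\theta$ first reaches $\Lambda$, which it therefore never does.
\end{proof}

\subsection{The locked regime}

In the second run we measure $s$ from the restart and put $s_0=1/(10\lambda)$. A leader, together with its noise, is \emph{willing} if it would not object to a partner at $v=1$. By \eqref{eq:y}, it then objects to no partner. Let $a(y,s)$ be the probability that a leader at $y$ is willing, and let $q(s)=\EE\,a(y(s),s)$. The function $q$ is continuous, and willing partners of type $0$ arrive at rate $p_0q$.

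\begin{proposition}\label{pr:second}
There is an absolute constant $c_1>0$ such that, in the second run, $q(s)\ge c_1\sqrt\lambda$ for all $s\ge s_0$.
\end{proposition}

\begin{proof}
Let $S\ge s_0$, and suppose that the bound holds on $[s_0,S)$; this is vacuous for $S=s_0$. We show that $q\ge2c_1\sqrt\lambda$ on $[s_0,S]$. By continuity this proves the proposition. Here $1.3\le d\le4.2$.

\emph{Step 1: for $s\le S$, we have $y(s)\in[0,40]\cup[L-34,\infty)$ with probability at least $3/4$.}

Consider the interval from $\max(0,s-2L/\lambda)$ to $s$. We discard the event that it contains a $2$--collision before $s_0$, which has probability at most $1/10$. Up to the error \eqref{eq:clean}, the interval is clean and has at most $4L$ steps, and either it starts from $y=0$ or it has at least $L$ steps.

Say that a $2$--collision \emph{fails} if a $1$--collision follows it, within the interval, before any partner of type $2$ and any willing partner of type $0$. After $s_0$, a failure has conditional probability at most $\Lambda/(p_0c_1\sqrt\lambda)=O(L^{-1/6})$ given the past. So eight consecutive failures occur with probability $O(L\cdot L^{-8/6})=O(L^{-1/3})$. We discard this event too.

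A $2$--collision from $Y\ge L-34$ leads above $J+1$. Unless it fails, the step is thus a kick. A wrap ends above $L-2.2$, and seven further falls still end above $L-34$. Hence, after a wrap, the leader is kicked before it can fall below $L-34$. Its steps then end in $[0,40]$ until the next wrap. So from the first wrap on, all steps end in the stated set.

If the interval has at least $L$ steps, there is a wrap, since every other step lowers $Y$ by at least $1.2$. If it starts from $y=0$, either there is no step or the first step is a wrap. This proves Step 1.

\emph{Step 2: for $s_0/2\le s\le S$, we have $\PP(L-34\le y(s)\le L+3)\ge c_0$, where $c_0>0$ is absolute and independent of $c_1$.}

Split $[s-s_0/2,s]$ into two halves. Each contains a Poisson number of $2$--collisions with mean $1/40$. We prescribe their number and their coins as functions of the position at the start of each half. Suppose that both halves are clean and that the first starts in the set of Step 1.

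In the first half, prescribe one $2$--collision if $y\ge H-2\delta$, and none otherwise. In all cases this half ends in $[0,40]\cup[L-34,H-2\delta)$.

In the second half, prescribe none if $y\ge L-34$. If $y\le40$, choose the coins one at a time so that $y-d_1-\dots-d_i\notin[-\frac15,\frac15]$, and stop at the first negative value. This is possible because the two values of $d$ differ by $\frac12$, and it takes at most $31$ steps. The accumulated error is $O(\delta)$. So the last step is a wrap, the others are falls, and the final position is in $[L-34,L+3]$.

The conditional probability of the prescribed pattern is bounded below by an absolute constant. Step 1 and \eqref{eq:clean} now give Step 2.

\emph{Step 3: the balance for $q$.}

We have $a=0$ for $y\le J-1$ and $a=1$ for $y\ge J+1$. Also, $a$ is nondecreasing in $s$, because $J$ decreases. A regular $2$--collision never lowers $a$, and from $[L-34,L+3]$ it raises $a$ from $0$ to $1$. The loss due to $1$--collisions is at most $\Lambda q$.

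In a regular $0$--collision the tagged leader has $x\le\e^{3/4}$. If the partner is not willing and yet does not object, \eqref{eq:y} confines its noise to an interval of length $O(\e^{1/4})$. Accepted $0$--collisions thus have rate at most $q+o(1)$, and they cause a loss of at most $q^2+o(1)$. Hence, in integrated form on $[s_0/2,S]$,
\[
\frac{dq}{ds}\ge c_0\lambda-(\Lambda+q)q-o(1).
\]
Take $c_1=\sqrt{c_0}/4$. Since $\Lambda=L^{-1/6}\sqrt\lambda$, the right side is at least $c_0\lambda/2$ whenever $q\le2c_1\sqrt\lambda$. So $q$ reaches $2c_1\sqrt\lambda$ within a time $O(\lambda^{-1/2})<s_0/2$, and it does not go below that value afterwards.
\end{proof}

\subsection{Evolution of the mean opinions}

\begin{proof}[Proof of Theorem \ref{th:memory}]
Consider either limit on $[t_1,t_2]$. Let $g=g^1$ and $p=g(\{1\})$, and let $A$ be as in Proposition \ref{pr:A}. For $i=1,2$, let $C_i$ be the set of opinions whose $x$ is within $\delta/2$ of a nominal position of type $i$. By Proposition \ref{pr:tight}, the three types are carried by $\{1\}$, $C_1$ and $C_2$ respectively, up to a mass $o(1)$. Put
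\[
A_0=p^2A(1,1),\qquad A_i=p\int_{C_i}A(1,v_*)\,g(dv_*),\quad i=1,2.
\]

Up to $o(1)$, the function $A_0$ is the weak limit in time of the probability that two independent leaders are both of type $0$ and that their collision is accepted. Outside an event of probability $o(1)$, acceptance requires both to have $y\ge2L-42$. It is guaranteed when both are willing. Propositions \ref{pr:first} and \ref{pr:second} thus give, for a.e.\ $t$,
\begin{equation}\label{eq:gap}
A_0\le\lambda L^{-1/3}+o(1)\quad\text{for }G,\qquad A_0\ge\tfrac12c_1^2\lambda\quad\text{for }\tilde G.
\end{equation}

On $C_2$ we have $A(1,\cdot)=1$, so $A_2=p_0\lambda+o(1)$. Divided by $\zeta$, the balance \eqref{eq:bal} reads $p\int A(1,v_*)(J-x_*)\,g(dv_*)=0$. Strays contribute $O(\zeta^{-1}e^{-c/\zeta})=o(1)$ to this integral. Hence
\[
(2L+O(1))A_0+(L+O(1))A_1=(L+O(1))A_2+o(1),
\]
and so $2A_0+A_1=\lambda+O(\lambda/L)+o(1)$. We now fix $\zeta$ small enough to absorb the terms $o(1)$. Then
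\[
\iint A\,dg\,dg=A_0+2A_1+2A_2+O(\Lambda^2)=4\lambda-3A_0+O(\lambda L^{-1/3}).
\]
In both limits $U=(2L+O(1))\zeta$, by \eqref{eq:J}. Therefore \eqref{eq:defect} yields
\[
\dot m_L^1=2L\zeta\big(4\lambda-3A_0+O(\lambda L^{-1/3})\big).
\]
Let $\Delta$ denote the value for $G$ minus the value for $\tilde G$. For $L$ large, \eqref{eq:gap} gives
\[
\Delta m_L^1(t)\ge c_1^2L\lambda\zeta\,(t-t_1).
\]

For $k\ge2$ we have $|m_L^k+U|<1$, hence $\dot m_L^k=U$ by \eqref{eq:defect}. All the means are Lipschitz, and the two limits agree at $t_1$. It follows that $\Delta m_F$ and $\Delta m_L^k$, $k\ge2$, are bounded in absolute value by a constant times $(t-t_1)^2$. Thus
\[
\frac d{dt}\Delta m_F\ge c^1\Delta m_L^1-C(t-t_1)^2,
\]
where $C$ depends only on the game. Choose $t_2$ with $0<t_2-t_1\le t_0$ and $C(t_2-t_1)<c^1c_1^2L\lambda\zeta$. Then $\Delta m_F>0$ on $(t_1,t_2]$.
\end{proof}

\section*{Conclusion}

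For constant interaction functions, diffusion $1-v^2$ and data that do not charge $\pm1$, the Fokker--Planck description of the Boltzmann game with cut--off holds exactly up to $T_*$. At all times the limits satisfy \eqref{eq:A}, with an acceptance function produced by the boundary layer. Under the hypotheses of Theorem \ref{th:memory}, this layer can retain information that the limit distributions have lost, so that no uniquely solvable equation for those distributions describes all limits. The example uses widely separated constants, and its effect is small, although independent of $\e$. It relies on the fact that the standard cut--off cancels a collision for both partners. We have not determined which data have a unique limit after $T_*$.

\end{document}
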